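# How Far Precompactness Can Be Relaxed in Ky Fan's Inequality for Set-Valued Maps with Continuously Moving Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two set-valued Fan inequalities of Georgiev and Tanaka require a precompact range whenever the ordering cone moves. We study how far this can be relaxed for compact-valued maps from a metrizable compact convex subset $K$ of a locally convex space into a Banach space. The cone map and the complement of its interior are assumed to have closed graphs. We consider bounded maps for which local precompactness is waived on a set $\Sigma\subset K$, where an openness condition in the second variable is imposed unless $\Sigma$ is countable. If $\Sigma$ contains no nondegenerate continuum, the inequalities hold for all such maps exactly when the cone map passes a test along every path issuing from $\Sigma$. If $\dim K\ge2$ and the Banach space is infinite-dimensional, this criterion fails for every other $\Sigma$. Without boundedness, every nonconstant cone map of this kind admits a counterexample.

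**Key words:** Fan's inequality, moving cones, cone-semicontinuous multifunctions, precompactness, peripheral continuity.

## 1. Introduction.

Let $f$ be a real function on $K\times K$, where $K$ is compact and convex. If $f(x,y)$ is lower semicontinuous in $x$, quasiconcave in $y$ and nonpositive on the diagonal, Fan's inequality [4] provides $x\in K$ with
$$f(x,y)\le0\quad\text{for all }y\in K.$$
Georgiev and Tanaka [5] extended this to multifunctions $F$ ordered by a moving cone $C(x)$. Their Theorems 4.1 and 4.2 provide $x\in K$ such that, for all $y\in K$,
$$F(x,y)\not\subset\operatorname{int}C(x)\quad\text{(type 1)},\qquad F(x,y)\cap\operatorname{int}C(x)=\emptyset\quad\text{(type 2)},$$
respectively. In place of the ordinary semicontinuity used by Ansari and Yao [1], they assume semicontinuity at $x$ with respect to the cone $C(x)$. In exchange, unless $C$ is constant, $F(\cdot,y)$ must have a locally precompact range. They call this property (P).

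The purpose of this paper is to find out how much of (P) is needed. We work with metrizable $K$ in a locally convex space, a Banach target space, and compact values. We assume that both $C$ and the complement of its interior have closed graphs. Put
$$e(z,x)=\sup\{\operatorname{dist}(c,C(x)):c\in C(z),\ \|c\|\le1\}.$$
A continuous $\gamma:[0,1]\to K$ is a *jump path at* $z=\gamma(0)$ if $\inf_{t>0}e(z,\gamma(t))>0$.

Suppose that $F$ is bounded and that (P) is waived on a set $\Sigma$, subject to the openness condition (iv) of Definition 3.2. We prove two sharp statements.

- If $\Sigma$ contains no nondegenerate continuum, or if $\dim K=1$, each inequality holds for all such $F$ if and only if there is no jump path at a point of $\Sigma$ (Theorem 4.1).
- If $\dim K\ge2$ and the target is infinite-dimensional, this criterion is false for every $\Sigma$ containing a nondegenerate continuum (Theorem 4.2).

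We also show that every nonconstant cone map admits a counterexample once boundedness is dropped. Moreover, every bounded absolutely convex set that is not precompact contains the range of a counterexample for some cone map (Theorem 4.3).

The continuity of scalarizations for moving cones was studied further in [3], and set-valued Fan inequalities for a fixed cone in [10]. General existence theorems for discontinuous data use Tian's transfer closedness [12] or the continuous inclusion property of He and Yannelis [7]. Like the hypotheses of [1, 5], these conditions force the solution set to be closed. Theorem 4.4 and Example 4.1 show that closedness requires strictly more of $C$ than existence does. Hence those conditions do not cover Theorem 4.1.

Our main tool (Theorem 2.3) turns information along paths into a peripherally continuous selection. The fixed point theorem for such maps is due to Hamilton [6] and Stallings [11]. In dimension one we adapt Young's argument for Darboux functions of the first Baire class [13]. The counterexamples use Klee's idea of sliding along a topological ray [8].

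## 2. Fan's inequality and a covering theorem for non-open sets.

Throughout, $K$ is a metrizable compact convex set with more than one point in a Hausdorff locally convex space. Countably many continuous linear functionals separate its points. We therefore embed $K$ affinely in a Hilbert space, with norm $|\cdot|$, so that $\operatorname{diam}K\le1/2$.

Interiors, boundaries and open balls $B(x,r)$ are taken in $K$. Balls are convex, so components of open sets are open and path connected. A *continuum* is a compact connected set with more than one point. A *path from $z$* is a continuous $\gamma:[0,1]\to K$ with $\gamma(0)=z$.

We use Fan's inequality in its covering form.

**Theorem 2.1 (Fan–Browder [2, 4]).** *If open sets $V_i$ cover $K$ and $y_i\in K$, then $x\in\operatorname{co}\{y_i:x\in V_i\}$ for some $x\in K$.*

**Lemma 2.1.** (a) *Let $N\ne\emptyset$ be open and connected, and let $L$ be a component of $K\setminus N$. Then $K\setminus L$ is open and connected, and $\partial L$ is a nonempty connected subset of $\partial N$.*

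(b) *Let $\dim K\ge2$, $x\in K$ and $R>0$. For some $r\in(0,R)$, the set $K\setminus B(x,R)$ lies in one component of $K\setminus B(x,r)$.*

**Proof.** (a) We use two classical facts [9, §§46, 57]. First, if $N$ is a connected subset of a connected space, every component of the complement of $N$ has connected complement. Second, a contractible compact metric space is unicoherent: two closed connected sets that cover it have connected intersection. The first fact shows that $K\setminus L$ is connected, and the second then applies to $L$ and $\overline{K\setminus L}$. Finally, a point of $L\setminus\overline N$ has a ball around it inside $L$, so $\partial L\subset\partial N$.

(b) Choose $a,b\in K$ with $x,a,b$ affinely independent. The function
$$w\mapsto\max\{\operatorname{dist}(x,[w,a]),\operatorname{dist}(x,[w,b])\}$$
is continuous and positive on the compact set $K\setminus B(x,R)$. Take $r<R$ below its minimum and below $\operatorname{dist}(x,[a,b])$. ∎

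A map $f$ from $K$ to a metric space is *peripherally continuous* if, for all $x$ and $\varepsilon>0$, there is an open $V$ with $x\in V\subset B(x,\varepsilon)$ such that $f(\partial V)$ lies within $\varepsilon$ of $f(x)$. We include a proof of the next theorem, following the method of [11], because $K$ may be infinite-dimensional.

**Theorem 2.2 (cf. [6, 11]).** *If $\dim K\ge2$, every peripherally continuous $f:K\to K$ has a fixed point.*

**Proof.** Suppose that $R_x:=|f(x)-x|/10>0$ for all $x$. Take $r$ from Lemma 2.1(b) for $R=R_x$. Choose an open $V$ with $x\in V\subset B(x,r)$ and $|f-f(x)|\le R_x$ on $\partial V$. Let $N$ be the component of $V$ containing $x$, and let $L$ be the component of $K\setminus N$ containing $K\setminus B(x,R_x)$. Then $V_x=K\setminus L$ is a connected open neighborhood of $x$ in $B(x,R_x)$. Its boundary is connected and lies in $\partial V$.

Take a minimal finite subcover $V_i=V_{x_i}$, and write $R_i=R_{x_i}$. We claim that $\partial V_i$ meets $\partial V_j$ whenever $V_i$ meets $V_j$. For $i\ne j$, minimality and connectedness show that $V_j$ meets $\partial V_i$. If the boundaries were disjoint, we would have $\partial V_i\subset V_j$, and likewise $\partial V_j\subset V_i$. Then $V_i\cup V_j$ would be open and closed, although its diameter is at most $\frac25\operatorname{diam}K$. This proves the claim.

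Let $x\in V_i\cap V_j$ and $w\in\partial V_i\cap\partial V_j$, and put $v=f(w)-w$. Then $|v|\ge8R_i$ and $|f(x_i)-x-v|\le3R_i$, and similarly for $j$. Thus $f(x_i)-x$ and $f(x_j)-x$ both make an angle less than $\pi/4$ with $v$, so their inner product is positive. Consequently $x\notin\operatorname{co}\{f(x_i):x\in V_i\}$ for every $x$, contrary to Theorem 2.1. ∎

The next lemma passes from paths to boundaries of neighborhoods.

**Lemma 2.2.** *Let $\omega:K\to\mathbf R$ be lower semicontinuous, with no continuum in its set of discontinuities. Suppose that $\inf_{t>0}\omega(\gamma(t))\le0$ for every path $\gamma$ from $z$. Then for every $\varepsilon>0$ there is an open $V$ with $z\in V\subset B(z,\varepsilon)$ and $\omega\le\varepsilon$ on $\partial V$.*

**Proof.** The constant path gives $\omega(z)\le0$. Consider the open sets $O=\{\omega>\varepsilon\}$ and $O'=\{\omega>\varepsilon/2\}$. Let $\Omega$ be the union of the components of $O$ that meet the sphere $\{x:|x-z|=\varepsilon\}$.

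If $z\notin\overline\Omega$, put $V=B(z,\varepsilon)\setminus\overline\Omega$. Each component of $O$ is open and is either contained in $V$ or disjoint from it. Hence $O\cap\partial V=\emptyset$, as required.

Suppose that $z\in\overline\Omega$. Then there are paths $\gamma_m$ in $O$ which start on the sphere and whose endpoints tend to $z$. The compact set $T=\overline O\setminus O'$ contains $z$ and consists of discontinuities of $\omega$. It is therefore totally disconnected, and so zero-dimensional. Choose open sets $V_n$, $n\ge1$, with
$$z\in V_n\subset B(z,2^{-n}\varepsilon),\qquad \overline{V_{n+1}}\subset V_n,\qquad \partial V_n\cap T=\emptyset.$$
For fixed $n$ and large $m$, let $w_{m,n}\in\partial V_n$ be the last point of $\gamma_m$ outside $V_n$. Along a diagonal subsequence,
$$w_{m,n}\to w_n\in\partial V_n\cap\overline O\subset O'\quad\text{for every }n.$$

Given $n$, take $m$ so large that the segments $[w_n,w_{m,n}]$ and $[w_{m,n+1},w_{n+1}]$ lie in $O'$. Together with the intervening part of $\gamma_m$, they join $w_n$ to $w_{n+1}$ in $O'$, within distance $2^{-n}\varepsilon$ of $z$. Concatenating these pieces gives a path $\gamma$ from $z$ with $\omega(\gamma(t))>\varepsilon/2$ for all $t>0$, a contradiction. ∎

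**Theorem 2.3.** *Let $\Sigma\subset K$, and assume that $\Sigma$ contains no continuum or that $\dim K=1$. Let $d:K\times K\to[0,\infty)$ be lower semicontinuous, vanish on the diagonal and satisfy $d(z,x')\le d(z,x)+d(x,x')$. Let $Z_1,Z_2,\dots$ be nonempty closed sets covering $K$, and let $U_j\subset K$ and $\varepsilon_j>0$. Assume that*

(i) *$\liminf_{t\downarrow0}d(z,\gamma(t))=0$ for every path $\gamma$ from a point $z\in\Sigma$;*

(ii) *$z\in Z_j$ and $d(z,x)<\varepsilon_j$ imply $x\in U_j$;*

(iii) *$U_j\setminus\operatorname{int}U_j\subset\Sigma$.*

*Then, for any points $y_j\in K$, there is $x$ with $x\in\operatorname{co}\{y_j:x\in U_j\}$.*

**Proof.** First let $\dim K\ge2$. We may assume $\varepsilon_j\le2^{-j}$. The function
$$u_j(x)=\max\Bigl\{0,\ \varepsilon_j-\min_{z\in Z_j}d(z,x)\Bigr\}$$
is upper semicontinuous, positive on $Z_j$ and zero outside $U_j$. It satisfies $u_j(x)\ge u_j(z)-d(z,x)$ for all $z,x$.

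We regularize it inside $U_j$ by a Pasch–Hausdorff envelope. Let $\rho_j(x)=\operatorname{dist}(x,K\setminus U_j)$, with $\rho_j=1$ if $U_j=K$, and put
$$\chi_j(x)=\begin{cases}\max_{w\in K}\bigl(u_j(w)-|x-w|/\rho_j(x)\bigr),&\rho_j(x)>0,\\ u_j(x),&\rho_j(x)=0.\end{cases}$$
Then $u_j\le\chi_j\le2^{-j}$, and $\chi_j$ is continuous on $\operatorname{int}U_j$. For every $x$ we have $\chi_j(x)\le u_j(w)$ for some $w$ with $|x-w|\le\rho_j(x)$. Hence $\chi_j$ is upper semicontinuous at the zeros of $\rho_j$ as well. At points outside $U_j$ it vanishes and is therefore continuous. Each remaining point $z$ belongs to $\Sigma$ and satisfies
$$\chi_j(x)\ge u_j(x)\ge\chi_j(z)-d(z,x)\qquad(x\in K).\tag{2.1}$$

We claim that $\chi=(\chi_j):K\to c_0$ is peripherally continuous. Fix $z$ and $\varepsilon$, choose $m$ with $2^{-m}<\varepsilon$, and set
$$\omega(x)=\max_{j\le m}\bigl(\chi_j(z)-\chi_j(x)\bigr).$$
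This function is lower semicontinuous, and continuous at every point outside $\Sigma$. For each $j$, either $\chi_j$ is continuous at $z$, or $z\in\Sigma$ and (2.1) holds. By (i), Lemma 2.2 applies. It gives arbitrarily small open $V\ni z$ with $\chi_j\ge\chi_j(z)-\varepsilon$ on $\partial V$ for $j\le m$. For small $V$, upper semicontinuity also gives $\chi_j\le\chi_j(z)+\varepsilon$ there. This proves the claim.

We now use the standard device for making a partition of unity locally finite. For nonzero, nonnegative $c\in c_0$, put
$$\theta_j(c)=\max\{0,c_j-\|c\|_\infty/2\},\qquad \Phi(c)=\frac{\sum_j\theta_j(c)y_j}{\sum_j\theta_j(c)}.$$
The sums are locally finite, so $\Phi$ is continuous. Thus $\Phi\circ\chi$ is peripherally continuous, and $\Phi(\chi(x))\in\operatorname{co}\{y_j:x\in U_j\}$. Theorem 2.2 gives the result.

Now let $K$ be an interval, and suppose that the conclusion fails. Then $K$ splits into the set $R$ of points $x$ for which all $y_j$ with $x\in U_j$ lie strictly to the right of $x$, and the analogous set $L$ for the left. Each contains an endpoint of $K$. Both are $F_\sigma$ sets, since $R=\bigcup_j\{x\in Z_j:x<y_j\}$ and similarly for $L$. By (i)–(iii), a nondegenerate open interval of $K$ with an endpoint in $R$ meets $R$, and the same holds for $L$.

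The common boundary $D$ of $R$ and $L$ is nonempty and closed. By Baire's theorem, there is a relatively open interval $I$ such that $D\cap I$ is nonempty and contained in one of the two sets, say $R$. Pick $x\in I\cap L$. The component of $K\setminus D$ containing $x$ lies in $L$ and has an endpoint in $D\cap I\subset R$, a contradiction. ∎

## 3. Definitions and auxiliary constructions.

Let $Y$ be a real Banach space with closed unit ball $B_Y$.

**Definition 3.1.** A *continuous ordering* is a multifunction $C:K\to2^Y$ such that each $C(x)\ne Y$ is a closed convex cone with nonempty interior, and both $C$ and $Y\setminus\operatorname{int}C(\cdot)$ have closed graphs.

Following [5], a multifunction $H:K\to2^Y$ is *$C(z)$-upper semicontinuous at $z$* if every inclusion $H(z)\subset v+\operatorname{int}C(z)$, with $v\in C(z)\cup(-C(z))$, also holds with $H(x)$ in place of $H(z)$ for $x$ near $z$. It is *$C(z)$-lower semicontinuous at $z$* if, for every open $V$ meeting $H(z)$, the set $H(x)$ meets $V+\operatorname{int}C(z)$ for $x$ near $z$.

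For $F:K\times K\to2^Y$, put
$$P(x)=\begin{cases}\{y:F(x,y)\subset\operatorname{int}C(x)\}&\text{(type 1)},\\ \{y:F(x,y)\cap\operatorname{int}C(x)\ne\emptyset\}&\text{(type 2)}.\end{cases}$$
The solution set is $S=\{x:P(x)=\emptyset\}$. We say that $F$ has *property* (P) *at $z$* if for each $y$ there is a neighborhood $U$ of $z$ with $F(U,y)$ precompact. We call $F$ *bounded* if each $F(K,y)$ is bounded.

**Definition 3.2.** Let $\Sigma\subset K$. A multifunction $F$ with nonempty compact values is *$\Sigma$-admissible* of type 1 (resp. type 2) if

(i) each $F(\cdot,y)$ is $C(z)$-upper (resp. lower) semicontinuous at every $z$;

(ii) $x\notin\operatorname{co}P(x)$ for every $x$;

(iii) at each $z\notin\Sigma$, either $F$ has property (P) or $\lim_{x\to z}e(z,x)=0$;

(iv) for all but countably many $x\in\Sigma$, the set $P(x)$ is empty or has an interior point.

**Remark 3.1.** Condition (iv) is void for countable $\Sigma$. It also holds if each $F(x,\cdot)$ is semicontinuous of the corresponding kind with respect to the fixed cone $C(x)$, since $P(x)$ is then open.

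Condition (ii) follows from the hypotheses in [5] on an auxiliary multifunction $G$, because the set defined like $P(x)$ from $G$ is convex, contains $P(x)$ and omits $x$. The convexity notions used there, for a cone $C_0$, are as follows. For type 1, $H$ is *type-(v) $C_0$-properly quasiconcave* if $y\in[y_1,y_2]$ implies $H(y)\subset H(y_i)+C_0$ for $i=1$ or $i=2$. For type 2, $H$ is *$C_0$-quasiconcave* if all sets $\{y:H(y)\cap(v+C_0)\ne\emptyset\}$ are convex.

Fix a continuous ordering. A partition of unity gives a continuous selection $k(x)\in\operatorname{int}C(x)$. As in [3, 5], we use a scalarization of Gerstewitz type,
$$\varphi_x(v)=\sup\{t:v-tk(x)\in C(x)\}.$$
It is finite, concave and positively homogeneous, and
$$\varphi_x(v+tk(x))=\varphi_x(v)+t,\qquad C(x)=\{\varphi_x\ge0\},\qquad \operatorname{int}C(x)=\{\varphi_x>0\}.$$
These identities and the two closed graphs make $\varphi$ jointly continuous. By compactness there is $\lambda\ge1$ with $\|k(x)\|\le\lambda$ and $k(x)+\lambda^{-1}B_Y\subset C(x)$ for all $x$. Hence $\varphi_x$ is $\lambda$-Lipschitz, and
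$$\lambda^{-1}\operatorname{dist}(v,C(x))\le\max\{0,-\varphi_x(v)\}\le\lambda\operatorname{dist}(v,C(x)).\tag{3.1}$$

Define
$$q(z,x)=\sup_{v\in B_Y}\bigl(\varphi_z(v)-\varphi_x(v)\bigr),\qquad d(z,x)=|z-x|+q(z,x).$$
Then $d$ is finite, nonnegative and lower semicontinuous. It vanishes on the diagonal and satisfies the triangle inequality. For $v\in B_Y$, the vector $c=v-\varphi_z(v)k(z)$ lies in $C(z)$ and has norm at most $1+\lambda^2$. Moreover,
$$\varphi_x(v)-\varphi_z(v)\ge\varphi_x(c)-\lambda^2\|k(x)-k(z)\|.$$
By (3.1), it follows that
$$q(z,x)\le\lambda(1+\lambda^2)e(z,x)+\lambda^2\|k(x)-k(z)\|.\tag{3.2}$$

We first show what remains of the openness of the sets $U_y=\{x:y\in P(x)\}$.

**Lemma 3.1.** *Let $F$ be bounded and $\Sigma$-admissible, and let $y\in K$. Then $U_y\setminus\operatorname{int}U_y\subset\Sigma$. Moreover, $U_y$ is a union of closed sets $Z_{y,m}$, $m\ge1$, and there are $\varepsilon_{y,m}>0$ such that*
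$$z\in Z_{y,m},\quad d(z,x)<\varepsilon_{y,m}\quad\Longrightarrow\quad x\in U_y.$$

**Proof.** Let $\Psi(z,x)$ be the minimum (type 1) or maximum (type 2) of $\varphi_z$ on $F(x,y)$. Then $U_y=\{x:\Psi(x,x)>0\}$. Since the values of $F$ are compact, each $\Psi(\cdot,x)$ is continuous. Hence
$$Z_{y,m}=\{z:\Psi(z,x)\ge1/m\text{ for all }x\in B(z,1/m)\}$$
is a closed subset of $U_y$. If $\Psi(z,z)>t>0$, condition (i), applied to $tk(z)+\operatorname{int}C(z)$, gives $\Psi(z,x)>t$ for $x$ near $z$. So these sets cover $U_y$.

Choose $M\ge1$ with $F(K,y)\subset MB_Y$. Then $\Psi(x,x)\ge\Psi(z,x)-Mq(z,x)$, and we may take $\varepsilon_{y,m}=1/(mM)$.

Finally, let $z\in Z_{y,m}\setminus\Sigma$. By (iii) and (3.2), or by uniform continuity of $\varphi$ on compact sets, we have $\Psi(x,x)\ge\Psi(z,x)-o(1)$ as $x\to z$. Hence $z\in\operatorname{int}U_y$. ∎

Next, we prepare the counterexamples. In the following two lemmas, $Z$ is a nonempty closed proper subset of $K$ on which $C$ has a constant value $C_0$, and $A\subset C_0$. Put
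$$O_A=\{x:\varphi_x(b)<-1\text{ for some }b\in A\}.$$
This is an open set disjoint from $Z$.

**Lemma 3.2.** *Let $T\subset O_A$ be closed in $K\setminus Z$. Let $f:K\to K$ be continuous on $K\setminus Z$ and equal to a constant $p$ on $K\setminus T$. For either type there is a $Z$-admissible $F$ whose values are finite sets, such that*

(a) *$P(x)=\{y:\langle f(x)-x,y-x\rangle>0\}$, so that $S$ is the fixed point set of $f$;*

(b) *$F$ has property* (P) *outside $Z$;*

(c) *$F(x,x)\subset\partial C(x)$, and $F(x,\cdot)$ is both type-(v) $C(x)$-properly quasiconcave and $C(x)$-quasiconcave;*

(d) *every element of $F(x,y)$ has the form $b+sk(x)$, with $b\in A\cup\{0\}$ and $|s|\le1+\lambda\|b\|$.*

**Proof.** By paracompactness there is a locally finite cover $(O_i)$ of $K\setminus Z$, with vectors $b_i$, such that for each $i$ one of the following holds:

- $b_i\in A$ and $\varphi_x(b_i)<-1$ on $O_i$;
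- $b_i=0$ and $O_i\cap T=\emptyset$.

Take the $O_i$ relatively closed for type 1 and open for type 2. Put $g(x,y)=\langle f(x)-x,y-x\rangle$ and
$$F(x,y)=\begin{cases}\{\,b_i+(g(x,y)-\varphi_x(b_i))k(x):x\in O_i\,\},&x\notin Z,\\ \{g(x,y)k(x)\},&x\in Z.\end{cases}$$
The function $\varphi_x$ equals $g(x,y)$ throughout $F(x,y)$. This gives (a), and with it conditions (ii) and (iv). Local finiteness gives (b), and (d) is immediate. For fixed $x$, the set $F(x,y)$ is a fixed finite subset of $\partial C(x)$ translated by $g(x,y)k(x)$. Since $g(x,\cdot)$ is affine and $g(x,x)=0$, we obtain (c).

It remains to check (i). Near a point outside $Z$, the index set $\{i:x\in O_i\}$ can only shrink for a closed cover and can only grow for an open cover. So $F(\cdot,y)$ is upper, respectively lower, semicontinuous there in the ordinary sense.

Let $z\in Z$, and put $g_0(x,y)=\langle p-x,y-x\rangle$. For $x\in O_i$ we have
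$$g(x,y)-\varphi_x(b_i)\ge g_0(x,y).$$
Indeed, equality holds if $b_i=0$, and otherwise we use $|g|,|g_0|\le1/4$. Since $k(x)\in C_0$ for $x$ near $z$, such $x$ satisfy
$$F(x,y)\subset g_0(x,y)k(x)+C_0,\qquad\text{while}\qquad F(z,y)=\{g_0(z,y)k(z)\}.$$
Both kinds of $C_0$-semicontinuity at $z$ follow from the continuity of $g_0$ and $k$. ∎

A map from Lemma 3.2 with $S=\emptyset$ will be called a *counterexample concentrated on $Z$*. It is $\Sigma$-admissible for every $\Sigma\supset Z$, and it is bounded if $A$ is. It satisfies all hypotheses of the corresponding Theorem 4.1 or 4.2 of [5], with $G=F$ and coercivity set $K$, except precompactness.

**Lemma 3.3.** *Suppose that $\gamma:(0,1]\to O_A$ is continuous and $\operatorname{dist}(\gamma(t),Z)\to0$ as $t\downarrow0$. Then there is a counterexample of either type concentrated on $Z$.*

**Proof.** In the Hausdorff quotient $K/Z$, the map $\gamma$ extends to a path. Its image contains an arc with the same endpoints. We may therefore assume that $\gamma$ is a homeomorphism onto a set $\Gamma$ closed in $K\setminus Z$.

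Choose a relatively closed neighborhood $T\subset O_A$ of $\Gamma$ in $K\setminus Z$. By Tietze's theorem there is a continuous $\tau:K\setminus Z\to(0,1]$ with $\tau(\gamma(t))=t/2$ and $\tau=1$ outside $\operatorname{int}T$. Set $\tau=1$ on $Z$ and $f=\gamma\circ\tau$. A fixed point of $f$ would lie in $\Gamma$, but $f(\gamma(t))=\gamma(t/2)\ne\gamma(t)$. Apply Lemma 3.2 with $p=\gamma(1)$. ∎

The last lemma supplies orderings for these constructions.

**Lemma 3.4.** *Let $A_0\subset Y$ be bounded, absolutely convex and not precompact. Let $Z$ be a nonempty closed proper subset of $K$, and let $\beta:K\setminus Z\to[0,1]$ be continuous. There are a continuous ordering $C$ with a constant selection $k\in A_0$, a cone $C_0$, and a set $A\subset C_0$ contained in a multiple of $A_0$, such that*

(a) *$C=C_0$ on $Z\cup\{\beta=0\}$;*

(b) *$\lim_{x\to z}e(z,x)=0$ for every $z\notin Z$;*

(c) *$\{\beta=1\}\subset O_A$.*

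**Proof.** Choose $k\in A_0\setminus\{0\}$ and $\ell_0\in Y^*$ with $\ell_0(k)=1$. For some $\eta>0$, no finite-dimensional subspace is within $\eta$ of every point of $A_0$. By induction and the Hahn–Banach theorem, there are $a_n\in A_0$ and norm-one functionals $\ell_n$, $n\ge1$, with
$$\ell_n(k)=0,\qquad \ell_n(a_j)=0\ \ (j<n),\qquad \ell_n(a_n)\ge\eta.$$
Put $\sigma_{1/n}(v)=\sup_{j\ge n}|\ell_j(v)|$ and $\sigma_0(v)=\limsup_j|\ell_j(v)|$. Define $\sigma_s$ for the other $s\in(0,1)$ by linear interpolation. These seminorms are dominated by the norm and vanish at $k$. For each $v$, the function $s\mapsto\sigma_s(v)$ is continuous and nondecreasing on $[0,1]$.

Let $\delta(x)=\operatorname{dist}(x,Z)$, extend $\beta$ by zero on $Z$, and set
$$\varphi_x=\ell_0-(1-\beta(x))\sigma_0-\beta(x)\sigma_{\delta(x)},\qquad C(x)=\{\varphi_x\ge0\}.$$
The function $\varphi$ is jointly continuous, and $\varphi_x(v+tk)=\varphi_x(v)+t$. Thus $C$ is a continuous ordering with scalarization $\varphi$, and (a) holds with $C_0=\{\ell_0\ge\sigma_0\}$. Outside $Z$, the continuity in $x$ is uniform over $v\in B_Y$. By (3.1), this gives (b).

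Let $A$ consist of the vectors $b_n=(2/\eta)(a_n-\ell_0(a_n)k)$. Then $\ell_0(b_n)=\sigma_0(b_n)=0$, while $\sigma_s(b_n)\ge2$ for $s\ge1/n$. Hence $A\subset C_0$, and (c) holds. ∎

## 4. Set-valued Fan's inequalities without precompactness.

We can now prove the main results. Each holds for type 1 and for type 2 separately.

**Theorem 4.1.** *Let $C$ be a continuous ordering and $\Sigma\subset K$. Assume that $\Sigma$ contains no continuum or that $\dim K=1$. Then the following are equivalent:*

(i) *$S\ne\emptyset$ for every bounded $\Sigma$-admissible $F$;*

(ii) *there is no jump path at any point of $\Sigma$.*

*If there is a jump path at $z$, there is a bounded counterexample concentrated on $\{z\}$.*

**Proof.** Let $\gamma$ be a jump path at $z$, with $e(z,\gamma(t))\ge\varepsilon>0$ for $t>0$. Put $Z=\{z\}$ and $A=C(z)\cap(2\lambda/\varepsilon)B_Y$. By (3.1),
$$e(z,x)\ge\varepsilon\quad\Longrightarrow\quad x\in O_A.\tag{4.1}$$
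Lemma 3.3 gives the counterexample. In particular, (i) implies (ii).

Assume (ii), and let $\gamma$ be a path from $z\in\Sigma$. No initial part of $\gamma$ is a jump path, so $\liminf_{t\downarrow0}e(z,\gamma(t))=0$. By (3.2), condition (i) of Theorem 2.3 holds.

Suppose that a bounded $\Sigma$-admissible $F$ has $S=\emptyset$. Then the sets $U_y$ cover $K$, and we claim that countably many suffice. Their interiors cover $K\setminus\Sigma$ by Lemma 3.1, so Lindelöf's theorem applies to that set. By Definition 3.2(iv), the sets $U_y$ with $y$ in a countable dense subset of $K$ cover all but countably many points of $\Sigma$. Each remaining point needs one more set.

Thus $K=\bigcup_{y\in Q}U_y$ for a countable $Q$. Apply Theorem 2.3 to the nonempty sets $Z_{y,m}$, $y\in Q$, with the associated $U_y$, $\varepsilon_{y,m}$ and $y$. We obtain $x\in\operatorname{co}P(x)$, contrary to admissibility. ∎

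In particular, one may take for $\Sigma$ the set of points $z$ at which $e(z,x)$ fails to tend to zero as $x\to z$. If this set contains no continuum, the theorem gives an exact criterion in which (P) is assumed nowhere.

The restriction on $\Sigma$ cannot be weakened.

**Theorem 4.2.** *Let $\dim K\ge2$, let $Y$ be infinite-dimensional, and let $\Sigma\subset K$ contain a continuum. Then there is a continuous ordering with no jump path at any point, and a bounded $\Sigma$-admissible $F$ with $S=\emptyset$.*

**Proof.** Choose a continuum $Z\subset\Sigma$ with $Z\ne K$, and a point $p\notin Z$. We construct an open set in which a ray can approach $Z$, but cannot converge to a point of $Z$.

Put $\delta(x)=\operatorname{dist}(x,Z)$ and $r_n=2^{-n}\delta(p)$. The open set $N_n=\{\delta<r_n\}$ is connected. Let $L_n$ be the component of $K\setminus N_n$ containing $p$. Then $L_n\subset L_{n+1}$. By Lemma 2.1(a), $E_n=\partial L_n$ is a nonempty connected subset of $\{\delta=r_n\}$.

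We have $\liminf\operatorname{diam}E_n>0$. Otherwise a subsequence of the $E_n$ shrinks to a point $x\in Z$. By Lemma 2.1(b), for some $r>0$ a connected subset of $K\setminus B(x,r)$ contains both $p$ and a point of $Z\setminus\{x\}$. This subset must meet every $E_n$, which is impossible. Fix $c>0$ and $n_0$ with $\operatorname{diam}E_n>2c$ for $n\ge n_0$.

Start with $w_{n_0}\in E_{n_0}$. Given $w_n\in E_n$, choose $w_n'\in E_n$ with $|w_n'-w_n|>c$. Let $w_{n+1}$ be the midpoint of $w_n'$ and a point of $Z$ nearest to it. Along the segment from $w_n'$ to that point, $\delta$ decreases linearly to zero. Hence $[w_n',w_{n+1}]\subset L_{n+1}$ and $w_{n+1}\in E_{n+1}$. The construction gives
$$|w_{n+1}'-w_n'|>c-r_{n+1}.\tag{4.2}$$

Define
$$M_n=\{x:\delta(x)=3r_n/4,\ |x-w_n'|\ge r_n\},\qquad O=K\setminus\Bigl(Z\cup\bigcup_{n\ge n_0}M_n\Bigr).$$
The closed sets $M_n$ accumulate only on $Z$, so $O$ is open. The connected set $E_n$ lies in the open shell $\{3r_n/4<\delta<3r_n/2\}\subset O$, so a path in this shell joins $w_n$ to $w_n'$. The segment $[w_n',w_{n+1}]$ also lies in $O$. Concatenating, we obtain a continuous $\gamma:(0,1]\to O$ with $\delta(\gamma(t))\to0$ as $t\downarrow0$. Its image $\Gamma$ is closed in $K\setminus Z$.

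On the other hand, no path $\alpha$ from a point $z\in Z$ satisfies $\alpha((0,1])\subset O$. Such a path would reach the levels $\delta=3r_n/4$, for all large $n$, at times $t_n\to0$. Since it avoids $M_n$, we would have $|\alpha(t_n)-w_n'|<r_n$. Then $w_n'\to z$, contrary to (4.2).

Choose a continuous $\beta:K\setminus Z\to[0,1]$ equal to $1$ on $\Gamma$ and to $0$ outside $O$. Apply Lemma 3.4 with $A_0=B_Y$. By part (b), there is no jump path at a point outside $Z$. By part (a), a jump path at a point of $Z$ would lie in $O$ for $t>0$, which we have excluded. By part (c) and Lemma 3.3, there is a bounded counterexample concentrated on $Z$. ∎

The same constructions decide when precompactness can be removed outright, and which restrictions on the range work for all continuous orderings.

**Theorem 4.3.** (a) *Let $C$ be a continuous ordering. Then $S\ne\emptyset$ for every $K$-admissible $F$, bounded or not, if and only if $C$ is constant.*

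(b) *Let $A_0\subset Y$ be bounded and absolutely convex. Then $S\ne\emptyset$ for every continuous ordering and every $K$-admissible $F$ with range in $A_0$ if and only if $A_0$ is precompact.*

*In both cases the counterexamples can be concentrated on one point.*

**Proof.** (a) If $C$ is constant, Definition 3.2(i) makes all $U_y$ open, and Theorem 2.1 gives a solution.

Otherwise choose $x_0,x_1$ with $C(x_0)\not\subset C(x_1)$. Since $C$ has a closed graph, the segment $[x_0,x_1]$ has a last point $z$ with $C(x_0)\subset C(z)$, and $z\ne x_1$. For $x\in(z,x_1]$ we have $C(z)\not\subset C(x)$. Thus $(z,x_1]\subset O_A$ for $A=C(z)$, and Lemma 3.3 applies with $Z=\{z\}$.

(b) If $A_0$ is precompact, apply Theorem 4.1 with $\Sigma=\emptyset$. Otherwise use Lemma 3.4 with $Z=\{z\}$ and $\beta=1$, and apply Lemma 3.3 to a segment ending at $z$. By Lemma 3.2(d), the resulting range lies in a multiple of $A_0$. Multiply $F$ by a small positive constant. ∎

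The theorems of [5] also assert that $S$ is compact. This conclusion has a different threshold.

**Theorem 4.4.** *Let $C$ be a continuous ordering and $\Sigma\subset K$. Then $S$ is closed for every bounded $\Sigma$-admissible $F$ if and only if $\lim_{x\to z}e(z,x)=0$ for every $z\in\Sigma$.*

**Proof.** Under the limit condition, every $\Sigma$-admissible map is $\emptyset$-admissible. By Lemma 3.1 all $U_y$ are open, so $S$ is closed.

Conversely, suppose that $x_n\to z\in\Sigma$ and $e(z,x_n)\ge\varepsilon>0$. Take $Z=\{z\}$ and $A$ as in (4.1). In $K\setminus Z$, choose a closed neighborhood $T\subset O_A$ of the closed set $\{x_n:n\ge1\}$. Let $\theta:K\setminus Z\to[0,1]$ be continuous, equal to $1$ at each $x_n$ and to $0$ outside $T$. Fix $p\ne z$, and put $f(z)=p$ and $f(x)=p+\theta(x)(x-p)$ for $x\ne z$. Lemma 3.2 gives a bounded $\Sigma$-admissible $F$ whose solution set contains every $x_n$ but not $z$. ∎

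**Example 4.1.** Let $Y$ be infinite-dimensional and $\Sigma=Z=\{z\}$. Apply Lemma 3.4 with $A_0=B_Y$ and
$$\beta(x)=\sin^2\frac1{|x-z|}.$$
Every path leaving $z$ passes through a point where $\beta=0$, so there is no jump path at $z$. By Theorem 4.1, every bounded $\Sigma$-admissible problem has a solution. However, Lemma 3.4(c) and (3.1) bound $e(z,x)$ away from zero on $\{\beta=1\}$, which accumulates at $z$. By Theorem 4.4, some of these problems have a nonclosed solution set.

## 5. Conclusions.

For continuous orderings, and in the classes of Definition 3.2, we have obtained the following limits for the first two inequalities of [5]:

(i) for bounded maps, (P) can be waived on a set containing no continuum exactly when no jump path starts in that set;

(ii) if $\dim K\ge2$ and $\dim Y=\infty$, this criterion is valid for all orderings only on such sets, whereas on an interval it is valid on every set;

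(iii) without any restriction on the range, only constant orderings always give a solution;

(iv) for infinite-dimensional $Y$, solutions exist under strictly weaker conditions on the ordering than those that make the solution set compact.

We have not decided whether Definition 3.2(iv) can be omitted for uncountable $\Sigma$. Noncompact domains and the two remaining inequalities of [5], which do not use (P), are not treated here.
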